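\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\hs}{h_{\mathrm{SDP}}}
\newcommand{\zn}{z^{\mathrm{near}}}
\newcommand{\zf}{z^{\mathrm{far}}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{KP-CROWN: Near-Optimal Bound Propagation for\\
$\ell_2$ Neural Network Verification at Every Center}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SDP-CROWN and its affine-image successor tighten linear bound propagation under
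$\ell_2$ perturbations by deriving the offset of each linear bound from a
semidefinite relaxation. Their offset has been proved optimal only for domains
centered at the origin. We show that at other centers it can be loose by a factor
of $n/2$ on a layer of $n$ neurons, however its parameters are tuned. We then give
a closed-form offset, with one parameter per layer, that is never looser than
either method. On a ball intersected with a box, it is within a factor of $2$ of
optimal for every center and every slope. On a ball, it is exactly optimal for the
slopes of $\alpha$-CROWN, again at every center. A second offset achieves the factor
$1+\epsilon$ in $\tilde O(n/\epsilon^2)$ time, and the exact offset is NP-hard to
compute. These factors do not grow with depth. Finally, we extend the closed form
to propagate separable quadratics. The extension can certify a radius arbitrarily
many times larger than any linear bound propagation over convex domains.
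\end{abstract}

\section{Introduction}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Offset & Worst-case ratio & Proved in\\
\midrule
SDP-CROWN \citep[Theorem 4.1]{chiu25} & unbounded, even for $n=1$ & Proposition~\ref{prop:loose}\\
\quad with box multipliers \citep[Theorem C.1]{chiu25} & at least $n/2$ & Proposition~\ref{prop:loose}\\
\quad with affine images \citep[Theorem 1]{chiu26} & at least $n/2$ & Proposition~\ref{prop:loose}\\
This paper, closed form & $2$ & Theorem~\ref{thm:main}\\
This paper, $\tilde O(n/\epsilon^2)$ time & at most $1+\epsilon$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{\textbf{Offsets for $n$ neurons on an $\ell_2$ ball with arbitrary center.}
The ratio compares the margin given up by an offset, after tuning its parameters,
with the margin given up by the optimal offset. Achieving the ratio $1$ is NP-hard
(Theorem~\ref{thm:hard}).}
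\label{tab:summary}
\end{table}

A neural network verifier proves that no admissible perturbation of an input changes
the prediction. The most scalable verifiers use linear bound propagation
\citep{zhang18,dvijotham18,xu21}. They replace each activation layer by a linear
bound, given by a slope and an offset, and compose these bounds in a backward pass.
The classical bounds are built over boxes, which can enlarge an $\ell_2$ ball by a
factor of $\sqrt n$.

\citet{chiu25} addressed this with SDP-CROWN. Their main theorem gives a closed-form
offset, derived by semidefinite programming (SDP), that is valid on a ball. They
prove that it is optimal when the ball is centered at the origin, and they study
other centers experimentally. \citet{chiu26} strengthen the method with affine-image
constraints and freely optimized slopes. Their main theorem is a statement of
validity, without an approximation guarantee.

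The origin is a very special center, since it puts every neuron exactly at its kink.
In a network the center is the preactivation of the clean input. We show that both
methods can then be almost as loose as a bound that ignores the ball
(Table~\ref{tab:summary}).

We treat the optimal offset as a nonlinear knapsack problem (KP), in which neurons
compete for the budget $\rho^2$, and we call the resulting method KP-CROWN. Our main
theorem gives a closed-form offset that dominates the earlier ones and is within a
factor of $2$ of optimal at every center. It also gives an offset within a factor of
$1+\epsilon$, in time nearly linear in $n$. Together with our hardness result, this
determines how well the offset can be approximated in polynomial time.

Even optimal offsets are limited by the convex domains on which they are built. In
Section~\ref{sec:quad} we pass this limit by letting each layer hand a curvature term
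to the layer before it. We also prove an exactness theorem for the scalar version of
that bound, for all depths and centers. Our results are theoretical. The separations
are worst-case, and we report no experiments.

\subsection{Related work}
We know of no earlier constant-factor guarantee for offsets on a ball with nonzero
center. The closest works are \citet{chiu25,chiu26}. The second observes looseness at
nonzero centers and attributes it to the slopes inherited from $\alpha$-CROWN.
Section~\ref{sec:loose} shows that looseness persists when the slopes are free.

Minimizing a Lagrangian neuron by neuron over preactivation intervals goes back to
\citet{dvijotham18}. Larger conic programs impose interval information on the
activations through quadratic or McCormick inequalities
\citep{raghunathan18,maleki26}. These are not bound propagation methods, and our
looseness results make no claim about them.

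Our analysis uses classical knapsack ideas. That a single constraint leaves a duality
gap of at most one item is due to \citet{dantzig57} and, for separable nonconvex
problems, to \citet{aubin76}. \citet{srivastava14} approximate knapsack problems with
sigmoid utilities. Our $1+\epsilon$ scheme adapts profit rounding \citep{ibarra75} in
the divide-and-conquer form used by \citet{chan18}. Our hardness proof passes through
set functions of the type studied by \citet{ahmed11}.

Quadratic multipliers between layers appear in the functional Lagrangian of
\citet{berrada21}, where the resulting subproblems are bounded by SDPs. Quadratic
inequalities also underlie Lipschitz estimation \citep{fazlyab19,xu24}.
Section~\ref{sec:quad} uses a separable instance of this idea. The barrier that it
crosses was identified by \citet{mao26}, following the single-neuron barrier of
\citet{salman19}. The construction in Appendix~\ref{app:lift} is in the spirit of the
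operator interpolation of \citet{bousselmi24}.

\subsection{Notations}
We write $\one$ for the all-ones vector, $e_i$ for a standard basis vector, $\odot$
for the elementwise product and $\otimes$ for the Kronecker product. The closed
Euclidean ball is $\BB_2(\hat z,\rho)$, and $[l,u]$ is a box. For a weight vector $\nu$
of any signs, $\|v\|_\nu^2=\sum_i\nu_iv_i^2$. Running times count arithmetic
operations, comparisons and square roots, and $\tilde O$ hides logarithmic factors.

\section{Preliminaries}

\subsection{Problem description}
Let $f(x)=z^{(N)}$ be the network
\[
x^{(0)}=x,\qquad z^{(k)}=W^{(k)}x^{(k-1)}+b^{(k)},\qquad x^{(k)}=\relu(z^{(k)}),
\]
and let $\hat z^{(k)}$ be its preactivations at a clean input $\hat x$. We seek a lower
bound on the margin
\begin{equation}\label{eq:attack}
f^\star=\min_{x\in\BB_2(\hat x,\rho)}c^Tf(x),\qquad \rho>0.
\end{equation}
Linear bound propagation chooses slopes $g^{(1)},\dots,g^{(N-1)}$. Put $g^{(N)}=c$ and
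\[
c^{(k)}=W^{(k+1)T}g^{(k+1)},\qquad F^{(k)}(z)=c^{(k)T}\relu(z)-g^{(k)T}z.
\]
Let the domain $\ZZ^{(k)}$ contain every reachable $z^{(k)}$. An offset $h^{(k)}$ is
\emph{valid} if $F^{(k)}\ge h^{(k)}$ on $\ZZ^{(k)}$. Its \emph{loss} is
\[
\loss(h^{(k)})=F^{(k)}(\hat z^{(k)})-h^{(k)}\ge0.
\]
Telescoping the quantities $g^{(k)T}(z^{(k)}-\hat z^{(k)})$ gives
\[
c^Tf(x)-c^Tf(\hat x)=g^{(1)T}W^{(1)}(x-\hat x)
+\sum_{k=1}^{N-1}\big(F^{(k)}(z^{(k)})-F^{(k)}(\hat z^{(k)})\big).
\]
The certificate of the backward pass is therefore
\begin{equation}\label{eq:cert}
f^\star\ge c^Tf(\hat x)-\Big[\rho\|W^{(1)T}g^{(1)}\|_2+\sum_{k=1}^{N-1}\loss(h^{(k)})\Big].
\end{equation}
We call the bracket the \emph{total loss}. At a zero center $\loss(h)=-h$, which is the
quantity compared in the $\sqrt n$ result of \citet{chiu25}.

When discussing one layer we drop the superscripts. We write $F(z)=\sum_{i=1}^nF_i(z_i)$
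with $F_i(t)=c_i\relu(t)-g_it$. The optimal offset is $h^\star=\min_{z\in\ZZ}F(z)$.

\subsection{Offsets from the SDP relaxation}
Suppose that $\ZZ\subseteq[l,u]$ and that $\relu(t)\le\beta_it+\gamma_i$ on $[l_i,u_i]$.
Call $(\nu,R)$ an \emph{enclosure} if $\nu\ge0$ and $\|z-\hat z\|_\nu^2\le R$ on $\ZZ$.
For an enclosure with $\nu>0$ and a vector $\tau\ge0$, define
\begin{gather*}
\hs(g,\nu,\tau)=-\tau^T\gamma-\frac12\Big(R-\|\hat z\|_\nu^2+\sum_i\frac{\phi_i^2}{\nu_i}\Big),\\
\phi_i=\min\{c_i-g_i+\tau_i(1-\beta_i)-\nu_i\hat z_i,\ g_i+\tau_i\beta_i+\nu_i\hat z_i,\ 0\}.
\end{gather*}
All three earlier offsets have this form.
\begin{itemize}
\item Theorem 4.1 of \citet{chiu25} takes $\nu=\lambda\one$, $R=\lambda\rho^2$ and $\tau=0$.
\item Their Theorem C.1, for an ellipsoid with semiaxes $\hat\rho_i$, takes
$\nu_i=\lambda/\hat\rho_i^2$ and $R=\lambda$, with $\tau$ free and rescaled.
\item Theorem 1 of \citet{chiu26} leaves $\nu$ and $\tau$ free. It obtains $R$ from the
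affine-image and ellipsoid constraints by a scaled Gershgorin bound.
\end{itemize}
Minimizing separately over $z_i\ge0$ and $z_i\le0$ shows that
\begin{equation}\label{eq:sdp}
\hs(g,\nu,\tau)=\min_{z\in\R^n}\Big\{F(z)+\tau^T\big(\relu(z)-\beta\odot z-\gamma\big)
+\tfrac12\big(\|z-\hat z\|_\nu^2-R\big)\Big\}.
\end{equation}

\section{Looseness of SDP-CROWN at nonzero centers}\label{sec:loose}

The minimum in \eqref{eq:sdp} ranges over all of $\R^n$. It is therefore at most $\E F(Z)$
for any random vector $Z$ that satisfies the constraints merely on average. Such a vector
may push a neuron far outside its interval, provided that it does so rarely.

\begin{proposition}\label{prop:loose}
Let $0<\delta\le1/(4n)$, $c=-\one$, $\hat z=-(1-\delta)\one$ and $\ZZ=\BB_2(\hat z,1)$.
Then $\min_\ZZ c^T\relu(z)=-\delta$. For every slope $g$, every enclosure with $\nu>0$
and every $\tau\ge0$,
\[
\loss(\hs)\ge n\delta/2,\qquad\text{and}\qquad\loss(\hs)\ge1/8\ \text{ if }\tau=0.
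\]
\end{proposition}

\begin{proof}
If exactly $k\ge1$ coordinates of $z\in\ZZ$ are positive, then
$\one^T\relu(z)\le\sqrt k-k(1-\delta)$ by Cauchy--Schwarz. The right side is negative for
$k\ge2$. For $k=1$ it equals $\delta$, which is attained at $\hat z+e_1$.

Fix $0<q\le1/(8n)$. Let $Z$ equal each of the points $\hat z\pm2e_i$ with probability $q$,
and $\hat z$ otherwise. Then $\E Z=\hat z$ and $\E\relu(Z_i)=q(1+\delta)$, so
$\E F(Z)=F(\hat z)-nq(1+\delta)$. Since $\hat z+e_i\in\ZZ$, we have $\nu_i\le R$. Hence
$\E\|Z-\hat z\|_\nu^2=8q\sum_i\nu_i\le R$.

If $\tau=0$, take $q=1/(8n)$ and average the objective of \eqref{eq:sdp} over $Z$. For
general $\tau$, take $q=\delta/(2+2\delta)$. Averaging $\relu(t)\le\beta_it+\gamma_i$ over
$t=\hat z_i\pm1$ gives $\beta_i\hat z_i+\gamma_i\ge\delta/2=\E\relu(Z_i)$. The term in
$\tau$ thus has nonpositive mean, and $\hs\le\E F(Z)=F(\hat z)-n\delta/2$.
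\end{proof}

For $g=0$ the optimal loss is $\delta$, which gives the first three rows of
Table~\ref{tab:summary}. Optimizing the slope does not help. By \eqref{eq:cert}, none of
the three offsets certifies more than $-n\delta/2$ for the network $f=\relu$, whose true
margin is $-\delta$.

\section{Proposed method}

We work on the domain
\begin{equation}\label{eq:domain}
\ZZ=\BB_2(\hat z,\rho)\cap[l,u],\qquad \hat z-\rho\one\le l\le\hat z\le u\le\hat z+\rho\one,
\qquad\rho>0.
\end{equation}
The outer inequalities can be arranged by shrinking the box, which leaves $\ZZ$ unchanged.
A plain ball is the case $l=\hat z-\rho\one$, $u=\hat z+\rho\one$. We dualize the ball and
keep the box as a hard constraint, \emph{even when the box is redundant}. For $\lambda\ge0$, let
\begin{equation}\label{eq:H}
H(g,\lambda)=-\frac{\lambda\rho^2}{2}+\sum_{i=1}^n\ \min_{l_i\le t\le u_i}
\Big\{F_i(t)+\frac\lambda2(t-\hat z_i)^2\Big\}.
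\end{equation}
This is a closed form. Let $\Pi_i$ be the projection onto $[l_i,u_i]$. For $\lambda>0$ the
$i$-th objective is a convex quadratic on each half-line, so its minimum is attained at one of
\[
t_i^+=\Pi_i\big(\max\{\hat z_i-(c_i-g_i)/\lambda,\,0\}\big),\qquad
t_i^-=\Pi_i\big(\min\{\hat z_i+g_i/\lambda,\,0\}\big).
\]
Put $H^\star=\max_{\lambda\ge0}H(g,\lambda)$. Let
\[
\Delta=\max_i\ \max_{l_i\le t\le u_i}\big(F_i(\hat z_i)-F_i(t)\big)
\]
be the largest decrease that a single neuron can cause. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $c,g,\hat z\in\R^n$ be arbitrary, and let $\ZZ$ be as in \eqref{eq:domain}.
\begin{enumerate}
\item[(a)] For every $\lambda\ge0$,
\[
c^T\relu(z)\ge g^Tz+H(g,\lambda)\quad\text{for all }z\in\ZZ.
\]
Moreover $H(g,\lambda)\ge\hs(g,\lambda\one,\tau)$ for all $\lambda>0$ and $\tau\ge0$, where
$R=\lambda\rho^2$.
\item[(b)] The offset $H^\star$ can be computed in $O(n\log 2n)$ time, and
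\[
\loss(H^\star)\le\loss(h^\star)+\Delta\le2\loss(h^\star).
\]
\item[(c)] For every $0<\epsilon\le1$, a valid offset $H_\epsilon\ge H^\star$ with
\[
\loss(H_\epsilon)\le(1+\epsilon)\loss(h^\star)
\]
can be computed in $O(n\epsilon^{-2}\log^4(2n/\epsilon))$ time.
\end{enumerate}
\end{theorem}

To use the theorem, substitute $H(g,\lambda)$ for the offset in the backward pass and
optimize $g$ and $\lambda$ as before. One evaluation costs $O(n)$, and the multipliers $\tau$
are no longer needed. Once the slopes are fixed, $H_\epsilon$ can be computed once per layer.

The theorem also applies to the ellipsoidal and affine-image methods. Since $\relu$ is
positively homogeneous, the scaling $z_i\mapsto\sqrt{\nu_i}z_i$ turns any enclosure with
$\nu>0$ and $R>0$ into a ball and preserves the form of $F$. In the original coordinates,
\eqref{eq:H} with $\lambda=1$ reads
\begin{equation}\label{eq:Hnu}
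\min_{z\in[l,u]}\Big\{F(z)+\tfrac12\big(\|z-\hat z\|_\nu^2-R\big)\Big\}.
\end{equation}
By part (a), this is at least $\hs(g,\nu,\tau)$. It therefore dominates Theorem 1 of
\citet{chiu26} for every choice of their parameters, reusing their $R$. Parts (b) and (c)
then hold relative to the chosen enclosure intersected with the box.

On the instance of Proposition~\ref{prop:loose}, take $g=0$ and $\lambda=2\delta$. For
$|s|\le1$ we have $\delta s^2-(s-1+\delta)=(1-s)(1-\delta-\delta s)\ge0$. So every minimum in
\eqref{eq:H} is zero, and $H(0,2\delta)=-\delta$ is exact.

\subsection{Proof of Theorem~\ref{thm:main}(a) and (b)}

We can write
\begin{equation}\label{eq:Hbox}
H(g,\lambda)=\min_{z\in[l,u]}\Big\{F(z)+\frac\lambda2\big(\|z-\hat z\|_2^2-\rho^2\big)\Big\}.
\end{equation}
This function is concave and continuous in $\lambda$, and it is at most
$F(\hat z)-\lambda\rho^2/2$. It therefore has a maximizer $\lambda^\star\ge0$. At
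$\lambda^\star$, the minimizers in \eqref{eq:Hbox} form a product $T_1\times\dots\times T_n$ of
compact sets. Let $\zn_i$ and $\zf_i$ be points of $T_i$ nearest to and farthest from $\hat z_i$.

\begin{lemma}\label{lem:straddle}
If $H^\star<h^\star$, then $\lambda^\star>0$ and
$\|\zn-\hat z\|_2<\rho\le\|\zf-\hat z\|_2$.
\end{lemma}

\begin{proof}
By Danskin's theorem, the right and left derivatives of \eqref{eq:Hbox} at $\lambda^\star$ are
$\frac12(\|\zn-\hat z\|_2^2-\rho^2)$ and $\frac12(\|\zf-\hat z\|_2^2-\rho^2)$. The right
derivative is nonpositive, so $\zn\in\ZZ$. If $\lambda^\star=0$ or $\|\zn-\hat z\|_2=\rho$, then
$H^\star=F(\zn)\ge h^\star$, contrary to the hypothesis. Hence $\lambda^\star>0$, and the left
derivative is nonnegative.
\end{proof}

\begin{proof}[Proof of (a)]
On $\ZZ$, the objective of \eqref{eq:Hbox} is at most $F$. This proves validity. On $[l,u]$, the
term in $\tau$ of \eqref{eq:sdp} is nonpositive. Restricting \eqref{eq:sdp} to the box and then
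deleting that term can only raise the minimum, and the result is \eqref{eq:Hbox}.
\end{proof}

\begin{proof}[Proof of (b)]
By \eqref{eq:domain}, moving one coordinate of $\hat z$ anywhere in its interval gives a point of
$\ZZ$. Hence $\Delta\le\loss(h^\star)$. This is the step that needs the redundant box.

For the first inequality we may assume $H^\star<h^\star$. Change $\zn$ into $\zf$ one coordinate
at a time. By Lemma~\ref{lem:straddle}, there is a first point $z'\ne\zn$ on this path with
$\|z'-\hat z\|_2\ge\rho$. Let $j$ be the coordinate changed last. Since $z'$ minimizes
\eqref{eq:Hbox} at $\lambda^\star$,
\[
H^\star=F(z')+\frac{\lambda^\star}2\big(\|z'-\hat z\|_2^2-\rho^2\big)\ge F(z').
\]
Let $z''$ be $z'$ with coordinate $j$ reset to $\hat z_j$. It is no farther from $\hat z$ than the
predecessor of $z'$, so $z''\in\ZZ$. Therefore
\[
\loss(H^\star)\le F(\hat z)-F(z')
=\big(F(\hat z)-F(z'')\big)+\big(F_j(\hat z_j)-F_j(z'_j)\big)\le\loss(h^\star)+\Delta.
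\]

For the running time, substitute $t_i^\pm$ into \eqref{eq:H}. As a function of $\lambda$, each
summand has $O(1)$ pieces of the form $A+B\lambda+C/\lambda$. Its breakpoints solve equations of
degree at most two. Sort all breakpoints, sweep through them while updating the three summed
coefficients, and maximize on each piece in $O(1)$ time.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(c)}

A verifier needs an upper bound on the knapsack value $\loss(h^\star)$, so all rounding below is
upward. If $\Delta=0$, then $H^\star=h^\star$ by (b). Assume $\Delta>0$, and set
\[
D=\lceil\log_2n\rceil+1,\qquad\theta=\frac{\epsilon}{4D},\qquad\eta=\frac{\epsilon\Delta}{4n},
\qquad v_j=\eta(1+\theta)^j\quad(j\ge0).
\]
We call the numbers $v_j$ the grid, and we put $v_{-1}=0$. An \emph{assignment} to a set $S$ of
neurons is a choice of $t_i\in[l_i,u_i]$ for $i\in S$. Its \emph{cost} is
$\sum_{i\in S}(t_i-\hat z_i)^2$, and its \emph{gain} is $\sum_{i\in S}(F_i(\hat z_i)-F_i(t_i))$.

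Place the neurons at the leaves of a binary tree of height $D-1$. Each node stores a list of pairs
$(s,v)$, built as follows.
\begin{itemize}
\item At a leaf, store $(s_j,v_j)$ for each $j\ge0$ such that some assignment has gain at least
$v_{j-1}$. Here $s_j$ is the least cost of such an assignment. It is found in $O(1)$ time, because
$F_i$ has two linear pieces.
\item At an internal node, add each pair of one child to each pair of the other. Round the second
entries up to the grid. For each grid value, keep one pair with the least first entry.
\end{itemize}

\begin{lemma}\label{lem:lists}
Consider a node of height $d$ with neuron set $S$.
\begin{enumerate}
\item[(i)] For each assignment to $S$, with cost $s'$ and gain $v'$, some stored pair has $s\le s'$
and $v\ge v'$.
\item[(ii)] For each stored pair $(s,v)$, some assignment to $S$ has cost $s$ and a gain $v'\ge0$
with $v\le(1+\theta)^{d+1}(v'+|S|\eta)$.
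\end{enumerate}
\end{lemma}

\begin{proof}
At a leaf, take the least $j\ge0$ with $v_j\ge v'$. If $j=0$, then $s_0=0\le s'$. Otherwise
$v'>v_{j-1}$, so $s_j\le s'$. This proves (i). Claim (ii) follows from
$v_j\le(1+\theta)(v_{j-1}+\eta)$.

At an internal node, costs and gains add over the two children. Claim (i) survives rounding upward
and keeping the cheapest pair. A sum of grid values is at least $\eta$, so rounding multiplies it by
at most $1+\theta$. Claim (ii) follows by induction.
\end{proof}

\begin{proof}[Proof of (c)]
Let $\bar v$ be the largest $v$ among the pairs at the root with $s\le\rho^2$. By
Lemma~\ref{lem:lists} and $\Delta\le\loss(h^\star)$,
\[
\loss(h^\star)\le\bar v\le(1+\theta)^D\big(\loss(h^\star)+n\eta\big)
\le e^{\epsilon/4}(1+\epsilon/4)\loss(h^\star)\le(1+\epsilon)\loss(h^\star).
\]
Thus $H_\epsilon=\max\{H^\star,F(\hat z)-\bar v\}$ is valid and has the stated loss. Every gain is
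at most $n\Delta$, so by (ii) every stored $v$ lies in $[\eta,2n\Delta]$. Each list therefore has
$K=O(\epsilon^{-1}\log^2(2n/\epsilon))$ pairs. Each of the $n-1$ merges takes $O(K^2)$ time, using
a precomputed table of rounded sums.
\end{proof}

If $\hat z\notin[l,u]$, as can happen after branching, part (a) is unaffected. Parts (b) and (c)
also carry over when $\ZZ$ is nonempty. Shrink the box to the bounding box of $\ZZ$, and let $z^0$
be its point nearest to $\hat z$. Measure losses and gains from $z^0$, and use the nonnegative costs
$(t_i-\hat z_i)^2-(z_i^0-\hat z_i)^2$ with budget $\rho^2-\|z^0-\hat z\|_2^2$. If this budget is
zero, the box is a point. Otherwise the same proofs apply.

\section{Tightness analysis}

We first show that the closed form is exact in the setting for which SDP-CROWN was designed. Call
neuron $i$ \emph{concave} if $c_i<0$ and $l_i<0<u_i$. On such a neuron, $\alpha$-CROWN uses the
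chord slope $g_i=c_iu_i/(u_i-l_i)$, whatever the value of $\alpha$.

\begin{theorem}\label{thm:exact}
Suppose that every concave neuron has $\hat z_i=(l_i+u_i)/2$, and has either the chord slope or
$\hat z_i=0$. Then $H^\star=h^\star$. In particular, on a ball with any center, $H^\star$ is the
optimal offset for every slope of $\alpha$-CROWN.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:straddle}, it suffices to show that for $\lambda>0$ all minimizers of the $i$-th
problem in \eqref{eq:H} lie at the same distance from $\hat z_i$. If neuron $i$ is not concave, then
$F_i$ is convex on $[l_i,u_i]$ and the minimizer is unique.

For a concave neuron, let $r=u_i-\hat z_i$ and $\psi(s)=\min\{F_i(\hat z_i+s),F_i(\hat z_i-s)\}$ for
$0\le s\le r$. We claim that $\psi$ is affine. If $\hat z_i=0$, this follows from positive
homogeneity. Otherwise the chord slope gives $F_i(l_i)=F_i(u_i)$. Suppose $\hat z_i>0$; the other
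sign is symmetric. Then $F_i(\hat z_i+s)$ is affine in $s$. The difference
$F_i(\hat z_i-s)-F_i(\hat z_i+s)$ is concave and vanishes at $s=0$ and $s=r$, so it is nonnegative.
This proves the claim. Hence $\psi(s)+\lambda s^2/2$ has a unique minimizer.
\end{proof}

The case $\hat z=0$ recovers the optimality proved in Theorem 5.3 of \citet{chiu25}. The symmetry
hypothesis also holds for the exact intervals of the first layer of any network. The theorem is false
for the earlier offsets. On the instance of Proposition~\ref{prop:loose}, the chord slope is
$-\delta/2$ and $\psi(s)=\psi(0)-\delta s/2$. So $\loss(H^\star)=\sqrt n\,\delta/2$, while $\hs$ loses
at least $n\delta/2$, which is the loss of $\alpha$-CROWN itself.

Next, the factors of Theorem~\ref{thm:main} do not compound across layers.

\begin{corollary}\label{cor:depth}
Fix a network of any depth, with domains of the form \eqref{eq:domain}. For any slopes, the total
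loss with the offsets $H^\star$ is at most twice the total loss with any valid offsets on the same
domains. With the offsets $H_\epsilon$, the factor is $1+\epsilon$. The same holds after both sides
are optimized over the slopes.
\end{corollary}

\begin{proof}
The terms of the bracket in \eqref{eq:cert} are nonnegative, and $F^{(k)}$ does not depend on the
offsets. Apply Theorem~\ref{thm:main} to each layer.
\end{proof}

Finally, we show the limits of parts (b) and (c) of the main theorem.

\begin{theorem}\label{thm:hard}
The constant $2$ in Theorem~\ref{thm:main}(b) cannot be lowered, even on a ball in $\R^2$. Comparing
$h^\star$ with a given rational number is NP-hard, even on a ball with rational data.
\end{theorem}

\begin{proof}
For the first claim, let $0<\kappa<1$ and $\delta=\kappa^4/2$. Take $\rho=1$, $g=0$,
$c=(-1/\delta,1/\kappa)$ and $\hat z=(\delta-1,\kappa)$. Each neuron gains at most $1$. If the first
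has positive gain, then $|z_2-\hat z_2|\le\sqrt{2\delta}=\kappa^2$, and the second gains at most
$\kappa$. Thus $\loss(h^\star)\le1+\kappa$. In \eqref{eq:H}, test $t\in\{\hat z_1,\delta\}$ for the
first neuron and $t=0$ for the second. This gives
\[
\loss(H(0,\lambda))\ge\frac\lambda2+\max\Big\{0,1-\frac\lambda2\Big\}+1-\frac{\lambda\kappa^2}2
\ge2-\kappa^2,
\]
because the maximum is at least $(1-\kappa^2)(1-\lambda/2)$. Now let $\kappa\to0$.

For the second claim, take a \textsc{Subset Sum} instance with positive integers $w_1,\dots,w_n$ and
target $T$. Define $a_i=(w_i-1)/2$ and $K=T+\sum_{i\ge1}a_i^2$. Add a coordinate with $w_0=0$ and
$a_0=(K-1)/2$. Set $c=-w$, $g=-a$, $\hat z=-\one$ and $\rho=K+1$. With $A=\|a\|_2^2$, we have
$\rho=2\sqrt{A+T}$ and
\[
F(z)=\min_{S\subseteq\{1,\dots,n\}}\Big(a^Tz-\sum_{i\in S}w_iz_i\Big).
\]
Write $w(S)=\sum_{i\in S}w_i$. The linear function indexed by $S$ equals $F(\hat z)+w(S)$ at $\hat z$.
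Its gradient has squared norm $A+w(S)$, because $(a_i-w_i)^2=a_i^2+w_i$. Hence
\[
\loss(h^\star)=\max_S\Big(\rho\sqrt{A+w(S)}-w(S)\Big)
=2A+T-\min_S\Big(\sqrt{A+T}-\sqrt{A+w(S)}\Big)^2.
\]
This reaches the rational number $2A+T$ exactly when $w(S)=T$ for some $S$.
\end{proof}

The restriction to axis-aligned domains cannot simply be dropped. Deciding whether $c^T\relu(Wx)$
takes a negative value is NP-hard \citep{froese25}. This asks whether $\loss(h^\star)>0$ for $g=0$ on
the image of the unit ball under $W$. So on general affine images, no polynomial-time offset achieves
any finite factor unless $\mathrm P=\mathrm{NP}$.

\section{Beyond linear bounds}\label{sec:quad}

Corollary~\ref{cor:depth} leaves almost no room for better offsets on the same domains. To go further,
we pass a quadratic term to the preceding layer. For each layer $k$, choose vectors $g^{(k)}$,
$\lambda^{(k)}$, $\mu^{(k)}$ and $p^{(k)}$, of any signs, such that
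\begin{equation}\label{eq:lmi}
W^{(k)T}\diag(\lambda^{(k)})W^{(k)}\preceq\diag(\mu^{(k)}).
\end{equation}
At the output, take $g^{(N)}=c$, $\lambda^{(N)}=0$ and $\mu^{(N)}=0$. One way to satisfy
\eqref{eq:lmi} is the scalar choice
\begin{equation}\label{eq:scalar}
\lambda^{(k)}=\lambda_k\one,\qquad\mu^{(k)}=\lambda_k\|W^{(k)}\|_2^2\,\one,\qquad\lambda_k\ge0.
\end{equation}
Another is diagonal dominance, as in \citet{chiu26}. If $M$ is the left side of \eqref{eq:lmi}, take
$\mu_i^{(k)}=M_{ii}+\sum_{j\ne i}|M_{ij}|$. Define the separable quadratics
\begin{align*}
Q_k(z)&=g^{(k)T}z-\tfrac12\|z-W^{(k)}p^{(k)}-b^{(k)}\|^2_{\lambda^{(k)}},\\
P_k(x)&=g^{(k)T}(W^{(k)}x+b^{(k)})-\tfrac12\|x-p^{(k)}\|^2_{\mu^{(k)}}.
\end{align*}

\begin{theorem}\label{thm:quad}
Let $\nu_0\ge0$. For $1\le k<N$, suppose that the reachable $z^{(k)}$ lie in a possibly unbounded box
$I_k$ and have an enclosure $(\nu^{(k)},R_k)$. Then $f^\star\ge B:=\sum_{k=0}^{N-1}B_k$, where
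\begin{align*}
B_0&=\inf_x\Big\{P_1(x)+\frac{\nu_0}2\big(\|x-\hat x\|_2^2-\rho^2\big)\Big\},\\
B_k&=\inf_{z\in I_k}\Big\{P_{k+1}(\relu(z))-Q_k(z)
+\tfrac12\big(\|z-\hat z^{(k)}\|^2_{\nu^{(k)}}-R_k\big)\Big\}.
\end{align*}
\end{theorem}

\begin{proof}
Fix an admissible input. By \eqref{eq:lmi}, $Q_k(z^{(k)})\ge P_k(x^{(k-1)})$. The penalty terms are
nonpositive, so $P_{k+1}(x^{(k)})\ge Q_k(z^{(k)})+B_k$ and $P_1(x)\ge B_0$. Chain these inequalities,
starting from $c^Tf(x)=P_N(x^{(N-1)})$.
\end{proof}

Each $B_k$ splits into univariate problems with at most two quadratic pieces, so it has a closed form.
Setting all $\lambda^{(k)}$ and $\mu^{(k)}$ to zero and optimizing $\nu_0$ recovers \eqref{eq:cert} with
the offsets \eqref{eq:Hnu}. The optimized bound is therefore never looser than those of
\citet{chiu25,chiu26} on the same domains. It can also beat optimal offsets on the best convex domains.

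\begin{theorem}\label{thm:barrier}
For every $0<\delta<1/2$, there is a network with one input and two hidden layers of three neurons that
has the following properties at $\hat x=0$.
\begin{enumerate}
\item[(i)] For $\rho=1$, Theorem~\ref{thm:quad} certifies the exact margin $f^\star=2\delta^2>0$.
\item[(ii)] For $2\delta<\rho\le1$, the certificate \eqref{eq:cert} is negative for all slopes, all
convex domains and all valid offsets.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $c=1$ and
\[
z^{(1)}=(1+x,\,1-x,\,x-\delta),\qquad z^{(2)}=x^{(1)}-(1,1,0),\qquad
f=x_1^{(2)}+x_2^{(2)}-4\delta x_3^{(2)}+2\delta^2.
\]
For $|x|\le1$ we have $z^{(2)}=(x,-x,\relu(x-\delta))$, and $f(0)=2\delta^2$.

(i) Interval arithmetic gives $I_1=[0,2]^2\times[-1-\delta,1-\delta]$ and
$I_2=[-1,1]^2\times[0,1-\delta]$. Set $\nu_0$ and the enclosures to zero, and choose
\begin{align*}
g^{(2)}&=(\tfrac12,\tfrac12,-4\delta),&\lambda^{(2)}&=(-1,-1,0),&\mu^{(2)}&=\lambda^{(2)},&p^{(2)}&=(1,1,0),\\
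g^{(1)}&=(\tfrac12,\tfrac12,0),&\lambda^{(1)}&=(-1,-1,2),&\mu^{(1)}&=0,&p^{(1)}&=0.
\end{align*}
Both instances of \eqref{eq:lmi} hold with equality, and $P_1\equiv1$. On $I_1$ and $I_2$ respectively,
\begin{align*}
P_2(\relu(z))-Q_1(z)&=-1+(z_3+\delta)^2-4\delta\relu(z_3)\ge-1,\\
P_3(\relu(z))-Q_2(z)&=2\delta^2+\tfrac12\textstyle\sum_{i=1}^2(|z_i|-z_i^2)\ge2\delta^2.
\end{align*}
Hence $B\ge2\delta^2=f(0)\ge f^\star\ge B$.

(ii) We use the convex hull argument of \citet{mao26}. A convex $\ZZ^{(2)}$ contains the midpoint
$\bar z=(0,0,(\rho-\delta)/2)$ of the preactivations at $x=\pm\rho$. The certificate is a lower bound on
$g^{(2)T}z^{(2)}+h^{(2)}+2\delta^2$ at both of these points, and hence at $\bar z$. Since $h^{(2)}$ is
valid at $\bar z$, the certificate is at most $-4\delta\bar z_3+2\delta^2=2\delta(2\delta-\rho)<0$.
\end{proof}

The certified radii thus differ by a factor of at least $1/(2\delta)$, which is unbounded. This comparison
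concerns bound propagation without branching.

We close by determining the exact strength of the scalar choice \eqref{eq:scalar}. Like Theorem 4.1 of
\citet{chiu25} on spectral-norm balls, it sees the weights only through matrix-vector products and spectral
norms. Let $\one_m\in\R^m$ be the all-ones vector. An \emph{$m$-fold lift} of \eqref{eq:attack} replaces
$\hat x$, $b^{(k)}$, $c$ and $\rho$ by $\one_m\otimes\hat x$, $\one_m\otimes b^{(k)}$,
$\frac1m\one_m\otimes c$ and $\sqrt m\rho$. It replaces each weight matrix $W$ by any $\tilde W$ such that,
for all $v$ and $w$,
\begin{equation}\label{eq:lift}
\tilde W(\one_m\otimes v)=\one_m\otimes Wv,\qquad
\tilde W^T(\one_m\otimes w)=\one_m\otimes W^Tw,\qquad\|\tilde W\|_2=\|W\|_2.
\end{equation}
A lift has $m$ copies of each neuron. It has the same spectral norms as $f$, and the same forward and
backward passes on replicated vectors.

\begin{theorem}\label{thm:lift}
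Consider any network with nonzero weight matrices, of any depth and at any center. Restrict
Theorem~\ref{thm:quad} to the choice \eqref{eq:scalar}, with no boxes and with zero enclosures. Then the
maximum of $B$ over the remaining parameters equals the infimum of the true margins of all lifts.
\end{theorem}

The proof is in Appendix~\ref{app:lift}. It follows that no sound verifier whose answer is unchanged by
lifting can be tighter than this bound.

\section{Conclusion}
The offsets of SDP-CROWN are optimal at the origin but can be loose by a factor linear in the width
elsewhere. Keeping the box inside the Lagrangian gives a closed form that is never looser, is within a factor
of $2$ of optimal at every center, and is exact on balls for the slopes of $\alpha$-CROWN. The factor
$1+\epsilon$ is achievable in nearly linear time, and the factor $1$ is NP-hard. These guarantees are relative
to the given domains, not to the true margin of a deep network. Propagating curvature can go beyond every
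convex choice of domains. How much these bounds gain on trained networks remains to be measured.

\appendix
\section{Proof of Theorem~\ref{thm:lift}}\label{app:lift}

Let $f_{\mathrm{lift}}$ be the infimum of the margins of all lifts. We first show that every $B$ is at most
$f_{\mathrm{lift}}$. We then define a convex program with value $V$, find parameters with $B\ge V$, and show
that $V\ge f_{\mathrm{lift}}$. Within layer $k$ we abbreviate
\[
W=W^{(k)},\qquad b=b^{(k)},\qquad L=\|W\|_2>0,\qquad S=L^2I-W^TW\succeq0.
\]

\paragraph{The bound holds for every lift.}
On an $m$-fold lift, use the parameters $\frac1m\one_m\otimes g^{(k)}$, $\one_m\otimes p^{(k)}$, $\lambda_k/m$
and $\nu_0/m$. By \eqref{eq:lift}, each objective in Theorem~\ref{thm:quad} becomes the average of the original
objective over the $m$ blocks. So $B$ is unchanged, and $B\le f_{\mathrm{lift}}$.

\paragraph{A convex program.}
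The variables are finitely supported laws of random vectors $X_0,Z_1,\dots,Z_{N-1}$, together with vectors
$y_1,\dots,y_{N-1}$. Write $X_k=\relu(Z_k)$. Minimize $\E P_N(X_{N-1})$ subject to
$\E\|X_0-\hat x\|_2^2\le\rho^2$ and, for $1\le k<N$,
\begin{gather}
W\E X_{k-1}+b-\E Z_k=0,\qquad\E X_{k-1}-y_k=0,\label{eq:means}\\
\E\|Z_k-b\|_2^2-L^2\E\|X_{k-1}\|_2^2+y_k^TSy_k\le0.\label{eq:vars}
\end{gather}
Expectations are linear in the laws, so the program is convex. The inequalities bound all second moments, so
the objective is bounded below. Put $\Var Z=\E\|Z-\E Z\|_2^2$. Under \eqref{eq:means}, the left side of
\eqref{eq:vars} equals $\Var Z_k-L^2\Var X_{k-1}$.

Some feasible point satisfies all the inequalities strictly. Start with $X_0=\hat x\pm\frac\rho2e_1$, with equal
probabilities. Given $\Var X_{k-1}>0$, let $\bar z=W\E X_{k-1}+b$. Choose $t>|\bar z_1|$ and
$0<\kappa<L^2\Var X_{k-1}$. Let $Z_k$ take the values $\bar z+te_1$ and $\bar z-(\kappa/t)e_1$, with
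probabilities that make its mean $\bar z$. Then $\Var Z_k=\kappa$ and $\Var X_k>0$, so the construction continues.

\paragraph{Parameters with $B\ge V$.}
The left sides of \eqref{eq:means} can take any prescribed values, as one sees by choosing point masses layer by
layer. Consider the finite-dimensional convex set of attainable objective and constraint values, with nonnegative
slack added to the objective and to the inequalities. The point $(V,0)$ is not in its interior, so a nonzero linear
functional weakly separates the two. If the coefficient of the objective were zero, strict feasibility would force
the coefficients of the inequalities to vanish. Surjectivity would then do the same for the equations. Hence there
are multipliers $\nu_0,\lambda_k\ge0$ and $a_k,w_k$ such that, for all laws and all $y_k$,
\begin{equation}\label{eq:lagr}
V\le\E P_N(X_{N-1})+\frac{\nu_0}2\big(\E\|X_0-\hat x\|_2^2-\rho^2\big)+\sum_{k=1}^{N-1}\Gamma_k,
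\end{equation}
where
\begin{align*}
\Gamma_k={}&a_k^T(W\E X_{k-1}+b-\E Z_k)+w_k^T(\E X_{k-1}-y_k)\\
&+\frac{\lambda_k}2\big(\E\|Z_k-b\|_2^2-L^2\E\|X_{k-1}\|_2^2+y_k^TSy_k\big).
\end{align*}
The right side of \eqref{eq:lagr} is bounded below in $y_k$, so $w_k=\lambda_kSp^{(k)}$ for some $p^{(k)}$. Set
$y_k=p^{(k)}$ and $g^{(k)}=a_k-\lambda_kWp^{(k)}$. Expanding the squares gives
\[
\Gamma_k=\E P_k(X_{k-1})-\E Q_k(Z_k).
\]
Take all the laws in \eqref{eq:lagr} to be point masses, and take the infimum over each point separately. This
yields $V\le B$.

\paragraph{Lifts that approach $V$.}
Fix $\epsilon>0$. Mix a nearly optimal feasible point with a small multiple of the strictly feasible one. This gives
a strictly feasible point of value below $V+\epsilon$. Approximate each law by one with the same atoms and with
probabilities that are multiples of $1/m$. Then translate $Z_1,Z_2,\dots$ in turn, and reset the $y_k$, to restore
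\eqref{eq:means}. These changes tend to zero as $m\to\infty$. So for large $m$ the point remains strictly feasible,
with value below $V+\epsilon$.

Stack the $m$ equally likely values of $X_0$ into $\tilde x^{(0)}$, and those of $Z_k$ into $\tilde z^{(k)}$. Put
$\tilde x^{(k)}=\relu(\tilde z^{(k)})$. Then $\tilde x^{(0)}$ lies in the lifted input ball. For $1\le k<N$, let
\[
\xi=\tilde x^{(k-1)}-\one_m\otimes\E X_{k-1},\qquad\zeta=\tilde z^{(k)}-\one_m\otimes\E Z_k.
\]
Both vectors are orthogonal to all replicated vectors. The strict variance inequality gives
$\|\zeta\|_2<L\|\xi\|_2$. Define
\[
\tilde W^{(k)}=\frac1m\one_m\one_m^T\otimes W+\frac{\zeta\xi^T}{\|\xi\|_2^2}.
\]
The two summands have orthogonal row spaces and orthogonal column spaces, so $\|\tilde W^{(k)}\|_2=L$ and
\eqref{eq:lift} holds. By \eqref{eq:means}, $\tilde W^{(k)}\tilde x^{(k-1)}+\one_m\otimes b=\tilde z^{(k)}$. For the
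last layer, take $\tilde W^{(N)}=\frac1m\one_m\one_m^T\otimes W^{(N)}$. At the input $\tilde x^{(0)}$, the objective
of this lift equals $\E P_N(X_{N-1})<V+\epsilon$. Hence $f_{\mathrm{lift}}\le V$. For the parameters found above,
$V\le B\le f_{\mathrm{lift}}\le V$. \qed

\end{document}
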